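# Removing the Condition Number from the Leading Term in Bregman Saddle-Point Training of PINNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bylinkin et al. (2025) train physics-informed neural networks (PINNs) through a nonconvex–strongly concave saddle-point problem with $M$ Bregman-regularized loss weights. Their complexity bound has order $\kappa^4L\Delta/\varepsilon^2$. General-purpose methods reduce $\kappa^4$ to $\sqrt\kappa$, which is optimal when the dual dimension is unrestricted. We show that, under weaker assumptions and with the same oracle, $O(L\Delta/\varepsilon^2)$ calls suffice up to lower-order terms. The leading constant is absolute. For Euclidean weights, a lower bound for deterministic methods matches our full estimate up to a constant factor. For the KL divergence on the simplex, we also remove $M$ from the lower-order terms.

## 1 Introduction

A PINN approximates the solution of a boundary value problem by a network with parameters $\theta\in\mathbb R^d$ (Raissi et al., 2019). Each equation and each boundary condition contributes a loss, so training has to balance a vector $\ell(\theta)\in\mathbb R^M$. Bylinkin et al. (2025) let an adversary choose the balance:

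$$\min_{\theta\in\mathbb R^d}\max_{\pi\in S}\Big[\mathcal L(\theta,\pi)=\langle\pi,\ell(\theta)\rangle-\lambda D_\psi(\pi,\hat\pi)\Big].\tag{1}$$

Here $D_\psi$ is a Bregman divergence and $\lambda>0$. Let $\Phi=\max_{\pi\in S}\mathcal L(\cdot,\pi)$, with maximizer $\pi^*(\theta)$ and initial gap at most $\Delta$. For jointly $L$-smooth $\mathcal L$ and $\kappa=L/\lambda$, their main theorem shows that Bregman gradient descent ascent (BGDA) reaches $\|\nabla\Phi\|\le\varepsilon$ within

$$O\left(\frac{\kappa^4L\Delta+\kappa^2L^2D_\psi(\pi^*(\theta^0),\pi^0)}{\varepsilon^2}\right)$$

iterations. They leave open whether this can be improved for a general divergence.

Minimizing a single smooth loss already takes $\Omega(L\Delta/\varepsilon^2)$ gradients (Carmon et al., 2020). We show that, for small $\varepsilon$, the adversarial weights cost only a constant factor more. Since (1) couples the variables linearly in $\pi$, smoothness in $\theta$ forces the Jacobian of $\ell$ to vary slowly. An old Jacobian therefore compensates for the ill-conditioning during many steps.

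## 2 Related Works

### 2.1 Nonconvex–Strongly Concave Problems

Lin et al. (2020a) proved an $O(\kappa^2\varepsilon^{-2})$ bound for Euclidean descent ascent. A reduction to proximal subproblems gave $\tilde O(\sqrt\kappa\,\varepsilon^{-2})$ (Lin et al., 2020b; Zhang et al., 2021). Zhang, Xu and So (2026) obtained a logarithm-free leading term of this order for Moreau-envelope and game stationarity. We use the proximal reduction too, with one final refinement as in Yang et al. (2022).

Lower bounds of order $\sqrt\kappa\,\varepsilon^{-2}$ are due to Zhang et al. (2021) and Li et al. (2021). Wu et al. (2026) extended them to randomized methods. In these constructions the dual dimension grows with $\varepsilon^{-2}$, whereas in (1) it is fixed by the differential equation.

### 2.2 Methods with Jacobian Models

The prox-linear method needs $O(\varepsilon^{-2})$ iterations, independently of $\lambda$, to make its prox-gradient small (Drusvyatskiy and Paquette, 2019). However, each iteration uses the whole Jacobian, which costs $M$ backward passes. Doikov et al. (2023) reuse Hessians in Newton methods and obtain a square-root trade-off. Our refresh schedule follows their idea.

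Our inner solver is a form of mirror-prox (Nemirovski, 2004), analyzed through relative Lipschitzness (Cohen et al., 2021). The closest technique is that of Karmarkar et al. (2025) for matrix games. They treat a model of a fixed matrix implicitly, repair it when a step fails a test, and use local norms on the simplex. We adapt these ideas to a Jacobian that changes along a nonconvex trajectory. Stability of the softmax on small balls was also used by Carmon et al. (2021).

## 3 Our Contribution

Put $T=L\Delta/\varepsilon^2$ and $\rho=\varepsilon/(r\sqrt{L\lambda})$. Here $r$ is the half-width of $S$, defined below, which equals $1$ for the simplex with the $\ell_1$ norm.

- **Leading term without $\kappa$.** For a general Bregman divergence, our method has leading complexity $O(T)$ as $\varepsilon\to0$. The constant does not depend on $\kappa$, $M$, $S$ or $\psi$.
- **Matching lower bound.** For Euclidean weights and small $\rho$, the joint dependence on $\kappa$, $M$ and $\varepsilon$ is optimal among deterministic methods.
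- **Any number of losses on the simplex.** For the KL divergence, the overhead beyond $O(T)$ depends on neither $\varepsilon$ nor $M$.

| Approach | Order of oracle calls |
|---|---|
| BGDA (Bylinkin et al., 2025) | $\kappa^4T$, plus initialization |
| Best general-purpose methods | $\sqrt\kappa\,T$, plus initialization |
| Prox-linear with exact Jacobians | $M\varepsilon^{-2}$ |
| **Theorem 1** | $M+(1+\sqrt{M\rho})(T+\log2\kappa)$ |
| **Theorem 2** (lower bound) | $\min\{\sqrt\kappa\,T,\ M+(1+\sqrt{M\rho})T\}$ |
| **Theorem 3** (KL) | $T+\kappa^2\Delta/\lambda+\kappa$ |

## 4 Setup

### 4.1 Assumptions

Let $\|\cdot\|$ be the Euclidean norm and $|\cdot|$ any norm on $\mathbb R^M$. The set $S\ni\hat\pi$ is compact, convex and not a singleton. Let $V=\operatorname{span}(S-S)$ and

$$\|A\|_V=\max\{\|A^\top v\|:v\in V,\ |v|\le1\}.$$

The *half-width* $r>0$ is the largest number such that $\{v\in V:|v|\le2r\}\subseteq S-S$. We write $J(\theta)\in\mathbb R^{M\times d}$ for the Jacobian of $\ell$.

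**Assumption 1.** For every $\pi\in S$, the map $\theta\mapsto J(\theta)^\top\pi$ is $L$-Lipschitz. Moreover, $\|J(\theta)\|_V\le G$ for all $\theta$, and $\Phi(\theta^0)-\inf\Phi\le\Delta$.

**Assumption 2.** The function $\psi$ is 1-strongly convex on $S$ with respect to $|\cdot|$. Either $\psi$ is differentiable on $S$, or $S$ lies in the simplex, $\psi(\pi)=\sum_i\pi_i\ln\pi_i$, and $\hat\pi>0$.

As usual, $D_\psi(\pi,p)=\psi(\pi)-\psi(p)-\langle\nabla\psi(p),\pi-p\rangle$. In the entropy case all best responses and proximal points are positive, so every divergence below is defined.

Set $\kappa=G^2/(L\lambda)$, enlarging $G$ if necessary so that $\kappa\ge1$. The assumptions of Bylinkin et al. imply ours with the Euclidean norm and $G=L$, and then the two definitions of $\kappa$ agree. We do not require $\nabla\psi$ to be Lipschitz.

### 4.2 Properties of the Objective

By Danskin's theorem, $\nabla\Phi(\theta)=J(\theta)^\top\pi^*(\theta)$.

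**Lemma 1.** *Under Assumptions 1 and 2, for all $\theta,\theta'$ and $\pi\in S$:*

1. $\lambda D_\psi(\pi,\pi^*(\theta))\le\Phi(\theta)-\mathcal L(\theta,\pi)$;
2. $\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le(1+\kappa)L\|\theta-\theta'\|$;
3. $\|J(\theta)-J(\theta')\|_V\le(L/r)\|\theta-\theta'\|$.

The proof is in Appendix A.

### 4.3 Oracle and Notation

An oracle call at $(\theta,\pi)\in\mathbb R^d\times S$ returns $\ell(\theta)$ and $J(\theta)^\top\pi$. This is one forward and one backward pass, the cost of one BGDA iteration. Proximal subproblems with known data are solved exactly.

Given a center $c$ and a radius $s$, define

$$X_c=\{\theta:\|\theta-c\|\le s\},\quad \mathcal L_c=\mathcal L+L\|\theta-c\|^2,\quad \Phi_c=\Phi+L\|\theta-c\|^2.$$

Both $\mathcal L_c(\cdot,\pi)$ and $\Phi_c$ are $L$-strongly convex. Let $\theta_c$ minimize $\Phi_c$ on $X_c$, with value $\Phi_c^*$. For $z=(\theta,\pi)$ and $z'=(\theta',\pi')$, put

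$$F(z)=(\nabla_\theta\mathcal L_c(z),-\ell(\theta)),\qquad R(z)=R(\pi)=\lambda D_\psi(\pi,\hat\pi),$$

$$W(z',z)=\tfrac L2\|\theta'-\theta\|^2+\lambda D_\psi(\pi',\pi).$$

For an integer $K\ge3$, let

$$\operatorname{Prox}_z(g)=\arg\min_{u\in X_c\times S}\{\langle g,u\rangle+R(u)+KW(u,z)\}.$$

## 5 Algorithm and Analysis

### 5.1 Inner Solver

Let $B\in\mathbb R^{M\times d}$ be a model of the Jacobian. Given $z=(\theta,\pi)$, the *predictor* $w=(\theta',\pi')$ is the unique saddle point over $(x,p)\in X_c\times S$ of

$$\langle\nabla_\theta\mathcal L_c(z),x\rangle+\langle p,\ell(\theta)\rangle+\langle p-\pi,B(x-\theta)\rangle-R(p)+\tfrac{KL}2\|x-\theta\|^2-K\lambda D_\psi(p,\pi).$$

Eliminating $x$ in closed form leaves a strongly concave problem in $M$ variables that needs no further oracle calls. The optimality conditions read

$$w=\operatorname{Prox}_z(\tilde F),\qquad\tilde F=F(z)+\big(B^\top(\pi'-\pi),\,-B(\theta'-\theta)\big).\tag{2}$$

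> **Algorithm 1: $\texttt{Halve}(c,x)$, for $x\in X_c$**
>
> 1. Set $z=(x,\pi^*(x))$.
> 2. For $j=1,\dots,3K$: compute the predictor $w=(\theta'_j,\pi'_j)$ and $z^+=\operatorname{Prox}_z(F(w))$, then set $z\leftarrow z^+$.
> 3. Return $x^+=\big(Kx+\sum_j\theta'_j\big)/(4K)$.

This takes $O(K)$ oracle calls. We call a step *valid* if

$$\langle F(w)-\tilde F,w-z^+\rangle\le K\,[W(w,z)+W(z^+,w)].\tag{3}$$

**Lemma 2.** *Let Assumptions 1 and 2 hold.*

*(a) If $\|J(\theta)-B\|_V\le(K-3)\sqrt{L\lambda}$ on $X_c$, every step is valid.*

*(b) If all steps are valid, possibly with different matrices $B$, then $\Phi_c(x^+)-\Phi_c^*\le\frac12(\Phi_c(x)-\Phi_c^*)$.*

The proof is in Appendix A. The weight placed on $x$ in Line 3 absorbs the initial Bregman distance. This is why we need neither smoothness of $\psi$ nor a triangle inequality for $D_\psi$.

### 5.2 Main Theorem

> **Algorithm 2**
>
> For $t=0,1,\dots$:
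>
> 1. Set $c=\theta^t$, update $B$ if scheduled, and compute $x=\texttt{Halve}(c,c)$.
> 2. If $\Phi_c(x)\le\Phi(c)-Ls^2/4$, *move* to $\theta^{t+1}=x$.
> 3. Otherwise, repeat $x\leftarrow\texttt{Halve}(c,x)$ a further $\lceil2\log_2(1+\kappa)\rceil$ times and return $x$.

A *refresh* queries $\theta^t$ at points of $S$ that form a basis of $\operatorname{span}S$. It takes at most $M$ calls and yields $B$ with $\|J(\theta^t)-B\|_V=0$.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 2 with $s=\varepsilon/(4L)$ returns a point with $\|\nabla\Phi\|\le\varepsilon$ in each of the following settings.*

*(a) Suppose $\rho\le M$. Refresh at $t=0,P,2P,\dots$, where $P=\lceil\sqrt{M/\rho}\,\rceil$, and take $K=3+\lceil P\rho/4\rceil$. The number of oracle calls is*

$$O\left(M+\big(1+\sqrt{M\rho}\big)\Big(\frac{L\Delta}{\varepsilon^2}+\log2\kappa\Big)\right).$$

*In particular, for $\varepsilon\le r\sqrt{L\lambda}/M$ it is*

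$$O\left(\frac{L\Delta}{\varepsilon^2}+M+\log\kappa\right).$$

*(b) For any $\varepsilon>0$, take $B=0$ and $K=3+\lceil\sqrt\kappa\,\rceil$. The number of calls is $O(\sqrt\kappa\,(T+\log2\kappa))$.*

*All hidden constants are absolute.*

The proof is in Appendix B. The term $\sqrt{M\rho}\,T$ has order $\varepsilon^{-3/2}$.

### 5.3 Lower Bound

**Theorem 2.** *There is an absolute $c_0>0$ with the following property. Let $M\ge2$, $S=\{1\}\times\{y\in\mathbb R^{M-1}:\|y\|\le r\}$, $|\cdot|=\|\cdot\|$, $\psi=\frac12\|\cdot\|^2$ and $\hat\pi=(1,0)$. Suppose $\kappa\ge1$, $\rho\le c_0$ and $T\ge1/c_0$. For sufficiently large $d$, every deterministic method needs*

$$\Omega\Big(\min\big\{\sqrt\kappa\,T,\ M+(1+\sqrt{M\rho})\,T\big\}\Big)$$

*calls to reach $\|\nabla\Phi\|\le\varepsilon$ on some instance satisfying Assumption 1.*

The proof is in Appendix C. If also $T\ge\log2\kappa$, Theorems 1 and 2 agree up to an absolute constant.

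### 5.4 Enhanced Rate on the Simplex

Theorem 2 shows that the dependence on $M$ cannot be removed in general. In the entropic geometry it can, if refreshes are replaced by secant corrections of $B$.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $S$ the unit simplex, $|\cdot|=\|\cdot\|_1$ and $D_\psi=\mathrm{KL}$. A deterministic variant of Algorithm 2 reaches $\|\nabla\Phi\|\le\varepsilon$ within*

$$O\left(\frac{L\Delta}{\varepsilon^2}+\frac{\kappa^2\Delta}{\lambda}+\kappa\right)$$

*calls, for every $M$ and every $\varepsilon>0$. The hidden constant is absolute.*

The variant and the proof are in Appendix D.

## 6 Discussion

At high accuracy, problem (1) needs the same order of forward and backward passes as the minimization of one loss. The price is storing an $M\times d$ matrix and solving an $M$-dimensional convex problem at each step. Both are modest for the few losses of a typical PINN.

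Our results concern oracle complexity, and we report no experiments. They do not determine the best rate of BGDA itself. We do not claim a lower bound for randomized methods, or optimality of the additive terms in Theorem 3.

## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The function $-\mathcal L(\theta,\cdot)$ equals $\lambda\psi$ plus an affine function. Item 1 is therefore the first-order optimality condition at $\pi^*(\theta)$.

Put $v=\pi^*(\theta)-\pi^*(\theta')$. Adding item 1 at $\theta$ and at $\theta'$ gives

$$\lambda|v|^2\le\langle v,\ell(\theta)-\ell(\theta')\rangle\le G|v|\,\|\theta-\theta'\|.$$

Hence $\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le L\|\theta-\theta'\|+G|v|\le(L+G^2/\lambda)\|\theta-\theta'\|$, which is item 2.

For item 3, take $v\in V$ with $|v|\le1$ and write $2rv=\pi_1-\pi_2$ with $\pi_1,\pi_2\in S$. Apply Assumption 1 to $\pi_1$ and to $\pi_2$. ∎

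**Proof of Lemma 2.** (a) Write $z^+=(\theta^+,\pi^+)$ and $\mathcal U=\operatorname{span}\{\theta'-\theta,\theta'-\theta^+\}$. We use only that $D_\psi(\pi,p)\ge\frac12|\pi-p|^2$ and that

$$|\langle v,(J(\xi)-B)u\rangle|\le(K-3)\sqrt{L\lambda}\,|v|\,\|u\|\qquad(\xi\in X_c,\ v\in V,\ u\in\mathcal U).\tag{4}$$

By the mean value theorem, for some $\xi\in[\theta,\theta']$ the left side of (3) equals

$$\begin{aligned}&\langle(J(\theta')-J(\theta))^\top\pi'+2L(\theta'-\theta),\,\theta'-\theta^+\rangle\\&\quad+\langle\pi'-\pi,(J(\theta)-B)(\theta'-\theta^+)\rangle-\langle\pi'-\pi^+,(J(\xi)-B)(\theta'-\theta)\rangle.\end{aligned}$$

Put $a=\sqrt L\|\theta'-\theta\|$, $a'=\sqrt L\|\theta'-\theta^+\|$, $b=\sqrt\lambda|\pi'-\pi|$ and $b'=\sqrt\lambda|\pi'-\pi^+|$. The expression is at most

$$3aa'+(K-3)(ba'+ab')\le\tfrac K2(a^2+b^2+a'^2+b'^2)\le K[W(w,z)+W(z^+,w)].$$

(b) For $y=\operatorname{Prox}_z(g)$ and any $u\in X_c\times S$, optimality and the three-point identity give

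$$\langle g,y-u\rangle+R(y)-R(u)\le K[W(u,z)-W(u,y)-W(y,z)].$$

Apply this to (2) with comparison point $z^+$, and to $z^+=\operatorname{Prox}_z(F(w))$ with comparison point $u$. Adding both inequalities to (3) yields

$$\langle F(w),w-u\rangle+R(w)-R(u)\le K[W(u,z)-W(u,z^+)].$$

Take $u=(\theta_c,p)$ with arbitrary $p\in S$. By convexity in $\theta$, the left side is at least

$$\mathcal L_c(\theta',p)-\mathcal L_c(\theta_c,\pi')\ge\mathcal L_c(\theta',p)-\Phi_c^*.$$

Let $\delta=\Phi_c(x)-\Phi_c^*$. At the starting point $z_0=(x,\pi^*(x))$, strong convexity and Lemma 1(1) give

$$W(u,z_0)\le\delta+\Phi_c(x)-\mathcal L_c(x,p)=2\delta-[\mathcal L_c(x,p)-\Phi_c^*].$$

Summing over the steps, we obtain

$$K[\mathcal L_c(x,p)-\Phi_c^*]+\sum_{j=1}^{3K}[\mathcal L_c(\theta'_j,p)-\Phi_c^*]\le2K\delta.$$

Divide by $4K$ and use convexity to get $\mathcal L_c(x^+,p)-\Phi_c^*\le\delta/2$. Finally, take $p=\pi^*(x^+)$. ∎

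## Appendix B. Proof of Theorem 1

At $c=\theta^t$, write $\gamma_t=\Phi(c)-\Phi_c^*$.

**Lemma 3.** *Suppose $s\le\varepsilon/(4L)$ and every call to $\texttt{Halve}$ satisfies the conclusion of Lemma 2(b). Then Algorithm 2 makes at most $4\Delta/(Ls^2)$ moves, the sum of $\gamma_t$ over the moves is at most $2\Delta$, and the output satisfies $\|\nabla\Phi\|\le\varepsilon$.*

*Proof.* The point $x$ in Line 1 satisfies

$$\Phi(c)-\Phi(x)\ge\Phi(c)-\Phi_c(x)\ge\gamma_t/2.$$

So a move decreases $\Phi$ by at least $\max\{Ls^2/4,\gamma_t/2\}$. This proves the first two claims.

If Line 3 is reached, then $\frac L2\|c-\theta_c\|^2\le\gamma_t<Ls^2/2$. Thus $\theta_c$ is interior to $X_c$, and $\|\nabla\Phi(\theta_c)\|=2L\|\theta_c-c\|\le2Ls$. After $j$ further calls, strong convexity gives $\|x-\theta_c\|\le2^{-j/2}s$. At the output this is at most $s/(1+\kappa)$, so Lemma 1(2) yields $\|\nabla\Phi(x)\|\le3Ls\le\varepsilon$. ∎

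**Proof of Theorem 1.** (a) Each move has length at most $s$. Every point of the current ball is therefore within $Ps$ of the last refresh point. By Lemma 1(3), on this ball

$$\|J(\theta)-B\|_V\le\frac{LPs}r=\frac{P\rho}4\sqrt{L\lambda}\le(K-3)\sqrt{L\lambda}.$$

Lemmas 2 and 3 apply, and there are at most $64T$ moves.

Since $\rho\le M$, we have $P\le2\sqrt{M/\rho}$ and $K\le4+\sqrt{M\rho}/2$. The refreshes cost at most $M(1+64T/P)\le M+64T\sqrt{M\rho}$ calls. Everything else costs $O(K(T+\log2\kappa))$.

(b) Here $\|J(\theta)-B\|_V\le G=\sqrt\kappa\sqrt{L\lambda}$ everywhere. The same count applies without refreshes. ∎

## Appendix C. Proof of Theorem 2

We insert linear chains into a nonconvex zero-chain, as Zhang et al. (2021) and Li et al. (2021) do. We hide primal and dual directions by rotations (Carmon et al., 2020; Ouyang and Xu, 2021). To keep $M$ fixed, successive blocks reuse the same dual space under new rotations. The switch between blocks resembles the smoothed indicator of Arjevani et al. (2023).

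We first take $\lambda=1$ and dual radius $r_0\ge1$. In any dimension, let

$$h(u)=\max_{\|y\|\le r_0}\{\langle y,u\rangle-\tfrac12\|y\|^2\}.$$

This is a nondecreasing function of $\|u\|$ with $h(0)=0$, and $\nabla h$ is the projection onto the ball of radius $r_0$. For losses $\ell=(f,Q)$, the value function is $\Phi_0=f+h(Q)$.

Fix three scalar functions:

- $\Gamma$ is smooth, equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and has $0\le\Gamma'\le2$.
- $\Psi\ge0$ is smooth and nondecreasing, with $\Psi'\ge1$ on $[-1,2]$ and $\Psi'=0$ outside $[-2,3]$.
- $H(0)=0$ and $H'(u)=\min\{u_+,1\}$.

### C.1 One Block

Let $n,k\ge1$ be integers. A block has coordinates $x_{i,j}$, for $1\le i\le n$ and $0\le j\le k$, in lexicographic order. Write $a_i=x_{i,0}$ and $b_i=x_{i,k}$. Put $\xi_{i,j}=x_{i,j}$ for $j\in\{0,k\}$ and $\xi_{i,j}=\sqrt k\,x_{i,j}$ otherwise. Define

$$(Ax)_{i,j}=\sqrt k\,(\xi_{i,j-1}-\xi_{i,j})\quad(1\le j\le k),$$

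$$g_0(x)=\sum_{i=1}^nH(-a_i),\qquad g(x,t)=-\sum_{i=1}^{n+1}\Gamma(b_{i-1})\Psi(a_i),$$

where $b_0=1$ and $a_{n+1}=t$. Then $\|A\|\le2k$. Since $\Gamma'$ and $\Psi'$ have bounded support, $|\langle x,\nabla_xg\rangle|\le C_0n$ for an absolute $C_0\ge1$.

**Lemma 4.** *For any $t$, if $\zeta=\nabla_x[g_0(x)+g(x,t)+h(Ax)]$ has norm at most $1/4$, then $b_n\ge1$.*

*Proof.* Let $y=\nabla h(Ax)$ and $\eta_i=\|(\zeta_{i,j})_j\|$. Let $\alpha_i$ and $\beta_i$ be the derivatives of $g_0+g$ in $a_i$ and $b_i$. Both are nonpositive, and

$$\zeta_{i,0}=\alpha_i+\sqrt k\,y_{i,1},\qquad\zeta_{i,j}=k(y_{i,j+1}-y_{i,j})\ \ (0<j<k),\qquad\zeta_{i,k}=\beta_i-\sqrt k\,y_{i,k}.$$

Fix $i$. By Cauchy–Schwarz, the numbers $\sqrt k\,y_{i,j}$ differ from each other by at most $\eta_i$. The first is at least $-\eta_i$ and the last is at most $\eta_i$. Hence $|\sqrt k\,y_{i,j}|\le2\eta_i$ for all $j$.

It follows that $\|y\|\le1/2<r_0$, so $y=Ax$. Consequently $|a_i-b_i|=|\sum_jy_{i,j}|/\sqrt k\le1/2$. Also $|\alpha_i|\le3\eta_i<1$.

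If $b_{i-1}\ge1$ and $a_i\le2$, then $\alpha_i=-H'(-a_i)-\Psi'(a_i)\le-1$, which is impossible. So $b_{i-1}\ge1$ implies $a_i>2$ and $b_i\ge1$. Induction from $b_0=1$ finishes the proof. ∎

### C.2 Two Instances

Assume $M\ge7nk$, and let $O_e\in\mathbb R^{(M-1)\times nk}$ be matrices with orthonormal columns.

**Instance I** has $E=1$ block, with $z=x$, $f=g_0(x)+g(x,0)$ and $Q=O_1Ax$.

**Instance II** requires $n\ge kr_0$. It has $E\ge1$ blocks, with $z=(t_1,x_1,\dots,t_E,x_E)$ and $t_{E+1}=0$. Put

$$\Lambda=12C_0n,\qquad v(t)=\Gamma(t/n-3),\qquad\varphi(0)=0,\quad\varphi'(t)=-\min\{1,|t|,(4n+1-t)_+\}.$$

Fix a smooth nondecreasing $\omega$ that is the identity on $[0,2]$ and constant on $[3,\infty)$. Let $\chi(x)=\Lambda\,\omega(\|x\|/\Lambda)\,x/\|x\|$, with $\chi(0)=0$. Define

$$w_e=\Gamma(t_e/n-2)\,\Gamma\Big(1-\sum_{e'>e}(t_{e'}/n-1)_+^2\Big),\qquad Q=\sum_ew_eO_eA\chi(x_e),$$

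$$f=-\Psi(t_1)+\sum_e\Big[\varphi(t_e)+g_0(x_e)+v(t_e)g(x_e,t_{e+1})+H\big(\|x_e\|-\Lambda v(t_e)\big)\Big].$$

If $w_e\ne0$, then $t_e>2n$ and $t_{e'}<2n$ for all $e'>e$. So at most one $w_e$ is nonzero, and $h(Q)=\sum_eh(w_eA\chi(x_e))$.

In both instances $z$ has $N\ge Enk$ coordinates. Set $\eta=1/12$.

**Lemma 5.** *There is an absolute $C\ge1$ such that, in both instances:*

*(i) $f+\langle y,Q\rangle$ is $C$-smooth for $\|y\|\le r_0$, $\|DQ\|\le Ck$, and $\Phi_0(0)-\inf\Phi_0\le CnE$;*

*(ii) $\|\nabla\Phi_0(z)\|\le\eta$ implies $z_N\ge1$.*

*Proof.* In Instance I, $Q$ is linear, $g_0$ and $g$ are $O(1)$-smooth, and $|g|=O(n)$. This gives (i), and Lemma 4 gives (ii). Consider Instance II.

(i) We have $\|\nabla g\|=O(\sqrt n)$, $v'=O(1/n)$ and $v''=O(1/n^2)$, so $vg$ is $O(1)$-smooth. For $\sigma\ge0$, the function $H(\|x\|-\sigma)$ has a bounded, $O(1)$-Lipschitz gradient in $(x,\sigma)$. The first two derivatives of $\Lambda v$ are $O(1)$. Each variable occurs in at most two summands of $f$, so $f$ is $O(1)$-smooth. The gap bound follows from $\Phi_0(0)\le0$ and $\Phi_0\ge-O(nE)$.

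The sum $\Sigma$ inside $w_e$ has a $(2/n^2)$-Lipschitz gradient of norm $2\sqrt\Sigma/n$, and $w_e=0$ when $\Sigma\ge1$. Thus $\nabla w_e$ has norm $O(1/n)$ and is $O(1/n^2)$-Lipschitz, uniformly in $E$. Further, $\|\chi\|=O(n)$, $\|D\chi\|=O(1)$, and $D\chi$ is $O(1/n)$-Lipschitz.

Each summand of $Q$ therefore has a Jacobian of norm $O(k)$ that is $O(k/n)$-Lipschitz. This Jacobian vanishes wherever $w_e=0$, because $w_e\ge0$ forces $\nabla w_e=0$ there. At any pair of points at most two summands contribute, so the same bounds hold for $DQ$. Since $kr_0\le n$, claim (i) follows.

(ii) Suppose $\|\nabla\Phi_0(z)\|\le\eta$.

*Step 1: the variables $t_e$.* Every term of $\Phi_0$ is nonincreasing in $t_e$, except $h(w_eA\chi(x_e))$ when $2n<t_e<3n$. In that range $v(t_e)=0$, and

$$\eta\|x_e\|\ge\langle x_e,\nabla_{x_e}\Phi_0\rangle=\langle x_e,\nabla g_0(x_e)\rangle+\|x_e\|H'(\|x_e\|)+\frac{d}{d\tau}h(w_eA\chi(\tau x_e))\Big|_{\tau=1}.$$

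All three terms are nonnegative. Hence $\|x_e\|\le\eta$, and $\chi$ is the identity near $x_e$. With $y=\nabla h(w_eAx_e)$, the last term gives $\|y\|^2\le\langle y,w_eAx_e\rangle\le\eta^2$. The exceptional derivative is therefore at most $(2/n)\|y\|\,\|Ax_e\|\le4\eta^2$.

In all cases we obtain

$$\partial_{t_e}\Phi_0\le\varphi'(t_e)-\mu_e\Psi'(t_e)+4\eta^2,$$

where $\mu_1=1$ and $\mu_e=v(t_{e-1})\Gamma(b_{e-1,n})$ for $e>1$. Since $-1+4\eta^2<-\eta$, each $t_e$ satisfies $|t_e|<1$ or $t_e>4n$. Moreover, $\mu_e=1$ forces $t_e>4n$. In particular, $t_1>4n$.

*Step 2: the last active block.* Let $e$ be the largest index with $t_e>4n$. Then $w_e=v(t_e)=1$, and the radial derivative in $x_e$ gives

$$\|x_e\|H'(\|x_e\|-\Lambda)\le\eta\|x_e\|+C_0n.$$

If $\|x_e\|>\Lambda$, this yields $H'(\|x_e\|-\Lambda)\le2\eta$. Otherwise that derivative is zero. In both cases $\|x_e\|<2\Lambda$, so $\chi$ is the identity near $x_e$, and the term $H(\|x_e\|-\Lambda)$ has gradient norm at most $2\eta$.

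Lemma 4 applies because $3\eta=1/4$, and gives $b_{e,n}\ge1$. If $e<E$, then $\mu_{e+1}=1$, which contradicts the choice of $e$. So $e=E$ and $z_N\ge1$. ∎

### C.3 Resisting Oracle

Each row of $A$ in block $e$ involves two consecutive coordinates $z_{q-1},z_q$. Denote the corresponding column of $O_e$ by $o_q$. We count $t_e$ as part of block $e$.

**Claim.** Suppose $z_j=0$ for all $j\ge q$, and $y\perp o_j$ for all $j\ge q$ in the block containing $q$. Then $Q(z)$ and $\nabla_z(f+\langle y,Q\rangle)$ are determined by $z$, $y$ and the $o_j$ with $j\le q$. Moreover, this gradient vanishes beyond coordinate $q$.

Indeed, $\partial_jf=0$ whenever $z_{j-1}=z_j=0$, because $\Gamma,\Gamma',H',\varphi',v,v'$ vanish at zero and the radial term has $x_e$-gradient parallel to $x_e$. For $Q$, note that $\partial_{t_{e'}}w_e=0$ whenever $t_{e'}=0$. Later blocks have $w_e=0$ near $z$. Earlier blocks use only earlier columns. In the current block, $A\chi(x_e)$ uses only rows labelled at most $q$. Finally, $A^\top O_e^\top y$ is supported before $q$, and so is its image under $D\chi(x_e)$, which is a combination of $I$ and $x_ex_e^\top$. The same argument covers Instance I, with $w_1=1$ and $\chi$ the identity. This proves the claim.

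Now let $d\ge2N$, translate so that $\theta^0=0$, and take $z=U^\top\theta$, where $U=(u_1,\dots,u_N)$ has orthonormal columns. Let the $q$-th query be $(\theta^{(q)},(1,y^{(q)}))$. After seeing it, choose:

- a unit vector $u_q$ orthogonal to $\theta^{(1)},\dots,\theta^{(q)}$ and $u_1,\dots,u_{q-1}$;
- if $q$ labels a row, a unit vector $o_q$ orthogonal to those $y^{(j)}$ with $j\le q$, and those $o_j$ with $j<q$, whose index $j$ lies in the same block as $q$.

A block has at most $3nk$ coordinates and $M-1\ge6nk$, so these choices are possible. By the claim, each answer is determined when it is given and is consistent with all later choices.

The first $N$ queries all have $z_N=0$, so $\|\nabla\Phi_0\|>\eta$ at each of them. Treating the output as one more query, the method needs at least $N\ge Enk$ calls.

### C.4 Scaling

Put $\alpha=C\varepsilon^2/(\eta^2L)$, $\sigma=C\varepsilon/(\eta L)$ and $\nu=\sqrt{\alpha/\lambda}$. Take

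$$\ell(\theta)=\Big(\alpha f(U^\top\theta/\sigma),\ \tfrac\alpha\nu Q(U^\top\theta/\sigma)\Big),\qquad r_0=\frac r\nu=\frac{\eta}{\sqrt C\rho}.$$

Then $\Phi(\theta)=\alpha\Phi_0(U^\top\theta/\sigma)$. The smoothness constant becomes $L$, the threshold $\eta$ becomes $\varepsilon$, the gap is at most $\alpha CnE$, and $\|J\|_V^2\le Ck^2L\lambda$.

Hence, for a small absolute $c_0$ and $\rho\le c_0$, the lower bound $Enk$ holds under Assumption 1 whenever

$$k\le c_0\sqrt\kappa,\qquad nE\le c_0T,\qquad nk\le c_0M,$$

and, for Instance II, $n\ge k/\rho$. We derive three bounds.

1. **$\Omega(T)$.** Take $Q=0$. Carmon et al. (2020) show that every deterministic first-order method needs $\Omega(L\Delta/\varepsilon^2)$ queries on some $L$-smooth function with initial gap at most $\Delta$, in sufficiently high dimension.

2. **$\Omega(\min\{\sqrt\kappa\,T,M\})$.** Use Instance I with $n=\lfloor c_0T\rfloor$ and $k=\lfloor c_0\min\{\sqrt\kappa,M/T\}\rfloor$. If $k=0$, the first bound already implies this one.

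3. **$\Omega(\min\{\sqrt\kappa,\sqrt{M\rho}\}\,T)$.** Let $k=\lfloor\frac{c_0}2\min\{\sqrt\kappa,\sqrt{M\rho}\}\rfloor$. If $k=0$, the first bound suffices. Otherwise put $n=\lceil k/\rho\rceil$ and $E=\lfloor c_0T/n\rfloor$, so that $nk\le2k^2/\rho\le c_0M$. If $E\ge1$, use Instance II. If $E=0$, then $kT<nk/c_0\le M$, and the second bound suffices.

The sum of these three quantities is at least the expression in Theorem 2, so the largest is at least a third of it. ∎

## Appendix D. Proof of Theorem 3

Put $\tilde\ell_i=\ell_i-\ell_1$, with Jacobian $\tilde J$. Its rows $\tilde J_i$ have norm at most $2G$ and are $2L$-Lipschitz. Also $\tilde J^\top v=J^\top v$ for $v\in V$.

**The variant.** Start from $B=0$ and take

$$K=5,\qquad s=\min\{\varepsilon/(4L),\ \lambda/(6G)\}.$$

Since $\kappa\ge1$, we have $Ls\le\sqrt{L\lambda}/6$. At a center $c$, let $p=\pi^*(c)$, and run $\texttt{Halve}$ with $S$ replaced by $S_c=\{\pi\in S:\pi\le2p\}$.

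After each inner step, check (3). If it fails, discard the step, *repair* $B$, and try again. For the repair, let $\Pi$ be the orthogonal projector onto the space $\mathcal U$ from (4), and let $\{u_j\}$ be an orthonormal basis of $\mathcal U$. With at most two calls, compute

$$d_i=\sum_j\frac{\tilde\ell_i(c+su_j)-\tilde\ell_i(c)}s\,u_j\qquad(1\le i\le M).$$

Replace each row $B_i$ by the projection of $(I-\Pi)B_i+d_i$ onto the ball of radius $2G$.

**Correctness.** For $\theta\in X_c$,

$$\pi_i^*(\theta)\propto p_i\exp\big((\ell_i(\theta)-\ell_i(c))/\lambda\big).$$

The exponents differ by at most $2Gs/\lambda\le1/3$, so $\pi^*(\theta)\in S_c$. The restriction to $S_c$ therefore changes neither $\Phi$ nor $\pi^*$ on $X_c$. Lemmas 2(b) and 3 apply to the accepted steps, and the number $n$ of moves satisfies

$$n\le64T+144\kappa\Delta/\lambda.$$

It remains to count the repairs. Let $Z_i=\tilde J_i(c)-B_i$ and

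$$\mathcal P=\sum_ip_i\|Z_i\|^2.$$

Initially $\mathcal P\le4G^2$, and always $\|Z_i\|\le4G$.

**A repair decreases $\mathcal P$.** On $S_c$, the negative entropy is 1-strongly convex in the norm $|v|_p^2=\sum_iv_i^2/(2p_i)$. Suppose that $\sum_ip_i\|\Pi Z_i\|^2\le L\lambda$. For $\xi\in X_c$, $v\in V$ and a unit vector $u\in\mathcal U$, Cauchy–Schwarz gives

$$|\langle v,(J(\xi)-B)u\rangle|\le\sqrt2\,|v|_p\big(\sqrt{L\lambda}+2Ls\big)\le2\sqrt{L\lambda}\,|v|_p.$$

This is (4) with $K=5$ and the norm $|\cdot|_p$, so the step is valid. A failed step therefore has $\sum_ip_i\|\Pi Z_i\|^2>L\lambda$.

By smoothness, $\|d_i-\Pi\tilde J_i(c)\|^2\le2(Ls)^2\le L\lambda/18$. Projection onto the ball cannot increase the distance to $\tilde J_i(c)$. Thus the new value of $\|Z_i\|^2$ is at most $\|Z_i\|^2-\|\Pi Z_i\|^2+L\lambda/18$, and $\mathcal P$ drops by at least $L\lambda/2$.

**Moves increase $\mathcal P$ slowly.** A move changes each $Z_i$ by at most $2Ls$ and replaces $p$ by $p^+=\pi^*(\theta^{t+1})$. It increases $\mathcal P$ by at most

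$$16G^2\|p^+-p\|_1+16GLs\le16G^2\|p^+-p\|_1+3L\lambda.$$

Let $\pi_c=\pi^*(\theta_c)$. Since $\nabla\Phi_c(\theta_c)=\nabla_\theta\mathcal L_c(\theta_c,\pi_c)$, the point $\theta_c$ also minimizes $\mathcal L_c(\cdot,\pi_c)$ on $X_c$. For $x\in\{\theta^t,\theta^{t+1}\}$, Lemma 1(1) gives

$$\tfrac\lambda2\|\pi_c-\pi^*(x)\|_1^2\le\Phi_c(x)-\mathcal L_c(x,\pi_c)\le\Phi_c(x)-\Phi_c^*\le\gamma_t.$$

Hence $\|p^+-p\|_1\le2\sqrt{2\gamma_t/\lambda}$. As $\sum_t\gamma_t\le2\Delta$, these distances sum to at most $4\sqrt{n\Delta/\lambda}$.

**Total cost.** These estimates hold on every finite part of the run, and $\mathcal P\ge0$. The number of repairs is therefore at most

$$\frac2{L\lambda}\Big(4G^2+64G^2\sqrt{n\Delta/\lambda}+3L\lambda n\Big)=O\big(\kappa+\kappa^2\Delta/\lambda+n\big).$$

Each repair, including the discarded step, takes $O(1)$ calls. The remaining work takes $O(n+\log2\kappa)$ calls. Substituting the bound on $n$ gives $O(T+\kappa^2\Delta/\lambda+\kappa)$. ∎
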